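# A WORST-CASE LOWER BOUND FOR GENERALIZED EIGENVALUE PROBLEMS AND THE WORK OF INEXACT INVERSE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We ask how much of the work of Golub and Ye's inexact inverse iteration for $Ax=\lambda Bx$ can be saved by any method that uses products with $A$ and $B$, including block and randomized methods. We prescribe a nonsingular $A$, up to repetition and unitary similarity, and take the worst case over all $B$ with $BA^{-1}$ normal and $|\lambda_1/\lambda_2|\le\rho<1$. We prove a lower bound in terms of the ideal GMRES curve of $A$. For starting vectors near the eigenvector, it shows that the asymptotic work of inexact inverse iteration, with GMRES and a suitable fixed tolerance, is optimal up to a factor depending only on $\rho$. If the tolerance is $\rho$ and a block product counts as one step, the largest possible speedup tends to exactly 2 as $\rho\to0$. For $B=I$ and normal $A$, we show that superlinear convergence of the linear solver does carry over to the eigenvector, with the sharp exponent $(1-\rho)/(1+\rho)$.

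*AMS subject classification:* 65F15, 65F10, 65Y20.

*Key words:* Inverse iteration, inner-outer iterations, lower bounds, ideal GMRES.

## 1 Introduction.

When the linear systems in inverse iteration for $Ax=\lambda Bx$ are solved iteratively, the cost of an eigenvector is the total number of inner iterations. Golub and Ye [9] showed that, with a warm start, each inner solve need only reduce its residual by a fixed factor. Assuming that the inner solver converges linearly, they concluded that an eigenvector costs about as much as one linear system. They also pointed out that this assumption may not describe Krylov solvers. Such solvers often converge superlinearly, and restarting them at every outer step discards this effect. One might therefore expect large savings from recycling Krylov spaces or from a better outer method.

Later analyses bound the inner work of particular methods from above [1, 7, 8, 11]. Lower bounds for all methods are known for the standard symmetric eigenvalue problem in terms of the gap [15], and for linear systems in terms of the condition number [4, 13]. The closest result to ours is due to Chen et al. [2, Theorem 1.7]. They show that, for one linear system with a normal matrix whose spectrum lies in a given set, the degree of the best residual polynomial determines the work up to a constant. These results do not decide whether the work spent on one inner system can make later ones cheaper.

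In this paper, we show that in the worst case it cannot, beyond a factor depending only on the eigenvalue ratio $\rho$. This holds for every nonsingular $A$, normal or not, once repeated copies of $A$ are allowed. The comparison is local and asymptotic, and is made on pencils with $BA^{-1}$ normal, or on Hermitian pencils with $A$ positive definite. As $\rho\to0$, we determine the optimal number of block steps up to a factor $1+o(1)$, uniformly in $A$. It follows that the comparison in [9] between an eigenvector and one linear system does not extend to superlinearly convergent solvers for general pencils. We prove that it does extend when $B=I$ and $A$ is normal.

The lower bound combines three known ideas. Chains of weakly coupled variables go back to Nemirovski and Yudin [13], and chains whose links are slow to cross appear in [14]. Hard matrices are built from the dual of a polynomial approximation problem in [2, 12]. Random rotations reduce general methods to Krylov-type methods in [3, 4, 15]. Our contribution is a chain whose links are copies of an arbitrary matrix, with a decay rate precise enough to be matched by an algorithm.

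Section 2 describes the methods and proves the lower bound. Section 3 gives the matching upper bounds and treats $B=I$. Section 4 contains examples, including those that establish sharpness, and Section 5 some concluding remarks.

## 2 Inexact inverse iteration and general methods.

We use exact complex arithmetic and the 2-norm. Fix a nonsingular matrix $A_0$ of order $n_0$. Its ideal GMRES curve [10] and the corresponding step count are

$$E_j=\min_{\deg p\le j,\ p(0)=1}\|p(A_0)\|,\qquad m(\epsilon)=\min\{j:E_j\le\epsilon\}\quad(0<\epsilon<1).$$

Thus $E_0=1$ and $E_{n_0}=0$, and GMRES reduces any residual by the factor $\epsilon$ within $m(\epsilon)$ steps.

Order the eigenvalues of a pencil by $|\lambda_1|\le|\lambda_2|\le\cdots$, and let $Av_1=\lambda_1Bv_1$. We measure the error by

$$s(x)=\sin\angle(Ax,Av_1),\qquad s(0)=1.$$

For $\rho,s_0\in(0,1)$, let $\mathcal P(A_0,\rho,s_0)$ consist of the problems $(A,B,x_0)$, of any order, such that

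1. $A$ is unitarily similar to a direct sum of copies of $A_0$;
2. $T=BA^{-1}$ is normal and nonsingular, and $|\lambda_1/\lambda_2|\le\rho$;
3. $s(x_0)\le s_0$.

All these matrices $A$ have the same curve $E_j$.

An *$N$-step method* is given $A_0,\rho,s_0$ and $x_0$. In each step it submits some vectors $y$ and receives $Ay$ and $By$. After $N$ steps it returns a vector $x$. Its choices may be random and may depend measurably on everything it has seen. They need not lie in the span of earlier vectors. We require only that the total number of submitted vectors be bounded independently of the order of $A$.

One such method is the following algorithm from [9], with the relative stopping criterion (2.2) of that paper.

**Inexact Inverse Iteration:**

> Scale $x_0$ so that $\|Ax_0\|=1$; put $\ell(y)=(Ax_0)^*Ay$ and $y_0=((Ax_0)^*Bx_0)\,x_0$.
>
> For $k=0,1,\ldots$
>
> $\quad r_k=Bx_k-Ay_k$;
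>
> $\quad$ run GMRES from zero until $\|Ad_k-r_k\|\le\epsilon\|r_k\|$;
>
> $\quad y_{k+1}=y_k+d_k$; $\ x_{k+1}=y_{k+1}/\ell(y_{k+1})$.

Normalization by a fixed functional is allowed in [9, Remark 2.1]. Our only change is to warm start the first solve as well. Since $d_k$ is a combination of the vectors submitted by GMRES, $Ad_k$ and $Bd_k$ need no further steps. Apart from one step for $x_0$, steps are therefore inner iterations, with one vector each.

We define the *optimal work* $W=W(A_0,\rho)$ as the infimum of all $W'>0$ with the following property. There are $s_0$ and $C$ such that, for every $N$, some $N$-step method achieves

$$s(x)\le Ce^{-N/W'}$$

with probability at least $1/2$ on each problem in $\mathcal P(A_0,\rho,s_0)$. We define $W_\epsilon=W_\epsilon(A_0,\rho)$ in the same way for inexact inverse iteration alone, returning the last outer iterate completed within $N$ steps. As in [9, Section 3], these numbers count steps per error reduction by the factor $e$. Clearly $W\le W_\epsilon$.

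REMARK 2.1. The errors $s(x)$ and $\sin\angle(x,v_1)$ differ by at most the factor $\|A_0\|\|A_0^{-1}\|$, so either gives the same $W$ and $W_\epsilon$. Also, right preconditioning of both $A$ and $B$ leaves $T$ unchanged, so $A_0$ may be a preconditioned matrix.

### 2.1 Lower bound analysis.

We begin with a known duality for ideal GMRES; see [6] for its relation to worst-case GMRES. We include the short proof.

LEMMA 2.1. *Let $E_j>0$ and $A_1=I_{n_0}\otimes A_0$. There are unit vectors $u,z$ such that*

$$z^*u=E_j,\qquad z^*A_1^lu=0\quad(1\le l\le j).$$

PROOF. The number $E_j$ is the distance from $I$ to $\operatorname{span}\{A_0,\ldots,A_0^j\}$. By the Hahn–Banach theorem, some linear functional $\phi$ of norm one vanishes on this span and has $\phi(I)=E_j$. The dual of the spectral norm is the trace norm. A singular value decomposition therefore gives $\phi(X)=\sum_{i=1}^{n_0}\sigma_ib_i^*Xa_i$, with unit vectors $a_i,b_i$ and with $\sigma_i\ge0$, $\sum\sigma_i=1$. Stack the vectors $\sqrt{\sigma_i}\,a_i$ to form $u$, and the vectors $\sqrt{\sigma_i}\,b_i$ to form $z$. □

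Fix $\rho,\epsilon\in(0,1)$, and define $\beta=\beta(\rho,\epsilon)\in(0,1)$ by

$$\beta+\frac1\beta=\frac{2(1+\epsilon-\rho)}{\epsilon\rho}. \tag{2.1}$$

The right side lies between $2$ and $4/(\epsilon\rho)$, so $\beta$ exists and $\beta\ge\epsilon\rho/4$. Put $m=m(\epsilon)$ and $E=E_{m-1}>\epsilon$, and take $u,z$ from Lemma 2.1 with $j=m-1$.

For an integer $J\ge2$, let $\mathcal H=\mathcal H_0\oplus\cdots\oplus\mathcal H_{J+1}$ be a sum of copies of $\mathbb C^{n_0^2}$. Let $A$ act as $A_1$ on each summand, and let $u_i,z_i$ be the copies of $u,z$ in $\mathcal H_i$. We couple neighbouring summands through

$$g_i=\frac{z_i+u_{i+1}}{\sqrt2}\quad(0\le i<J),\qquad g_J=\frac{z_J+\sqrt{1+E\beta}\;u_{J+1}}{\sqrt2}.$$

The Gram matrix of these vectors is tridiagonal, with off-diagonal entries $E/2$. Its diagonal entries are $1$, except that the last is $1+E\beta/2$. Hence $w=\sum_{i=0}^J\beta^ig_i$ satisfies

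$$g_0^*w=c_0,\qquad g_i^*w=c\beta^i\quad(1\le i\le J), \tag{2.2}$$

where $c_0=1+E\beta/2$ and $c=1+E(\beta+1/\beta)/2$.

Let $G=c^{-1}\sum_{i=1}^Jg_ig_i^*$. The row sums of the Gram matrix give $\|G\|\le(1+E)/c$. By (2.1),

$$\rho c=\rho+E+(1-\rho)E/\epsilon>1+E,$$

so $\|G\|<\rho$. Choose $\eta\in(0,1)$ with $\eta+(1-\eta)\|G\|=\rho$, and put

$$T'=\eta I+(1-\eta)G,\qquad T=T'+\frac{1-\eta}{c_0}g_0g_0^*,\qquad B=TA.$$

To follow the spread of information along the chain, let $\mathcal F_i=\mathcal H_0\oplus\cdots\oplus\mathcal H_{i-1}$ and

$$\mathcal S_{im+j}=\mathcal F_i+\operatorname{span}\{u_i,Au_i,\ldots,A^{j-1}u_i\}\qquad(1\le i\le J,\ 0\le j<m).$$

In particular, $\mathcal S_{im}=\mathcal F_i$.

LEMMA 2.2. *The construction has the following properties.*

(a) *$T'$ and $T$ are Hermitian positive definite, $\|T'\|=\rho$, and $Tw=w$. All remaining eigenvalues of $T$ are at most $\rho$.*

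(b) *$\mathcal S_k+A\mathcal S_k+B\mathcal S_k\subset\mathcal S_{k+1}$ for $m\le k<Jm$.*

(c) *Let $\chi_i=\sin\angle(w,\mathcal F_i)$. There is $\chi\ge1/\sqrt2$ such that $\chi_i\to\chi\beta^{i-1}$ as $J\to\infty$, for each fixed $i\ge1$.*

PROOF. Equation (2.2) gives $Tw=w$. Since $T-T'$ has rank one, at most one eigenvalue of $T$ exceeds $\|T'\|=\rho$. This proves (a).

For (b), write $k=im+j$ with $0\le j<m$. The space $\mathcal S_{k+1}$ contains $\mathcal F_i$ and $u_i,\ldots,A^ju_i$. For $x\in\mathcal S_k$ we thus have

$$Ax\in\mathcal F_i+\operatorname{span}\{Au_i,\ldots,A^ju_i\}\subset\mathcal S_{k+1}.$$

By Lemma 2.1, $Ax$ is orthogonal to $z_i$, and therefore to every $g_l$ with $l\ge i$. Hence $Bx=TAx$ is a combination of $Ax$ and $g_0,\ldots,g_{i-1}$. The latter vectors lie in $\mathcal F_i+\operatorname{span}\{u_i\}\subset\mathcal S_{k+1}$.

For (c), the squared norm of the component of $w$ in $\mathcal H_i$ is $1/2$ for $i=0$. It is $\beta^{2i-2}(1+2E\beta+\beta^2)/2$ for $1\le i\le J$, and at most $\beta^{2J}$ for $i=J+1$. Summing the geometric series gives the limit. The term for $i=1$ is at least that for $i=0$, so $\chi^2\ge1/2$. □

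A method that only combines earlier vectors therefore needs $m$ steps to cross one summand, and gains only the factor $\beta$ by doing so. We now show that the same holds for every method.

THEOREM 2.3. *Let $A_0$ be nonsingular, $\rho,\epsilon\in(0,1)$ and $0<s_0\le1/\sqrt2$. For every $N$-step method there is a problem in $\mathcal P(A_0,\rho,s_0)$ on which, with probability at least $0.99$,*

$$s(x)\ge s_0\,\beta(\rho,\epsilon)^{N/m(\epsilon)+2}. \tag{2.3}$$

*In this problem $BA^{-1}$ is Hermitian positive definite, $\lambda_1=1$ and $\lambda_2=1/\rho$. Consequently,*

$$W\ge\frac{m(\epsilon)}{\ln(1/\beta(\rho,\epsilon))}\ge\frac{m(\epsilon)}{\ln(4/(\rho\epsilon))}. \tag{2.4}$$

PROOF. Let $i_0$ be the least positive integer with $\chi\beta^{i_0-1}<s_0$. Then $i_0\ge2$ and $\chi\beta^{i_0-1}\ge\beta s_0$. Put $i_1=i_0+\lceil N/m\rceil$. By Lemma 2.2(c), we can fix $J\ge i_1$ so that

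$$\chi_{i_0}<s_0,\qquad \chi_{i_1}>s_0\beta^{N/m+2}. \tag{2.5}$$

Choose $x_0\in\mathcal F_{i_0}$ so that $Ax_0$ is the orthogonal projection of $w$ onto $\mathcal F_{i_0}$.

We hide the chain among many copies that lack the eigenvalue $1$. For a large integer $\nu$, define on $\mathbb C^\nu\otimes\mathcal H$

$$\hat A=I_\nu\otimes A,\qquad \hat T=T\oplus T'\oplus\cdots\oplus T',\qquad \hat B=\hat T\hat A,\qquad \hat x_0=e_1\otimes x_0.$$

Give the method the problem $(Q^*\hat AQ,\ Q^*\hat BQ,\ Q^*\hat x_0)$, where $Q$ is a Haar distributed unitary matrix. By Lemma 2.2(a) and (2.5), every such problem belongs to the class and has the stated properties.

Let $K$ bound the number of submitted vectors, counting the output as one more. Take independent standard complex Gaussian vectors $\xi_1,\ldots,\xi_K$ in $\mathbb C^\nu\otimes\mathcal H$. View them as matrices with $\nu$ rows, and let $\mathcal G\subset\mathbb C^\nu$ be the span of all their columns. The spaces

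$$\mathcal R_k=e_1\otimes\mathcal S_{i_0m+k}+\mathcal G\otimes\mathcal H\qquad(0\le k\le N)$$

contain $\hat x_0$ and every $\xi_l$. The range of $\hat B-I_\nu\otimes T'A$ is spanned by $e_1\otimes g_0$, which lies in $\mathcal R_0$. Together with Lemma 2.2(b), this gives

$$\mathcal R_k+\hat A\mathcal R_k+\hat B\mathcal R_k\subset\mathcal R_{k+1}\qquad(k<N). \tag{2.6}$$

We generate $Q$ gradually, beginning with $Q^*\hat x_0$. Let $\mathcal X$ be the span of the starting vector and all vectors submitted or received so far. Given the history and the restriction of $Q$ to $\mathcal X$, the restriction to $\mathcal X^\perp$ is a uniformly distributed isometry onto $(Q\mathcal X)^\perp$. By invariance of Haar measure, this remains true when we reveal the image or preimage of one more vector determined by the history.

If a submitted vector has a nonzero component orthogonal to $\mathcal X$, the image of that component has a uniformly distributed direction in $(Q\mathcal X)^\perp$. We generate this direction by projecting an unused $\xi_l$ onto $(Q\mathcal X)^\perp$. Thus, if $Q\mathcal X\subset\mathcal R_k$ before step $k+1$, then $Qy\in\mathcal R_k$ for every $y$ submitted in that step. The answers are the preimages of $\hat AQy$ and $\hat BQy$, which we draw from their conditional distribution. By (2.6), $Q\mathcal X\subset\mathcal R_{k+1}$ after the step. Treating the output like a submitted vector, we obtain

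$$Qx\in\mathcal R_N\subset\mathcal R:=e_1\otimes\mathcal F_{i_1}+\mathcal G\otimes\mathcal H.$$

The space $\mathcal R$ is invariant under $\hat A$. Let $e'$ be the component of $e_1$ orthogonal to $\mathcal G$, and $w'$ the component of $w$ orthogonal to $\mathcal F_{i_1}$. Then $e'\otimes w'$ is orthogonal to $\mathcal R$, so

$$s(x)\ge\sin\angle(e_1\otimes w,\mathcal R)\ge\|e'\|\,\chi_{i_1}.$$

The distribution of $\mathcal G$ is unitarily invariant, so the mean of $1-\|e'\|^2$ is at most $K\dim\mathcal H/\nu$. For large $\nu$, Markov's inequality and (2.5) give (2.3) with probability at least $0.99$. By averaging, some fixed $Q$ has the same property.

Finally, an event of probability $0.99$ meets every event of probability $1/2$. Any $W'$ admitted in the definition of $W$ therefore satisfies $Ce^{-N/W'}\ge s_0\beta^{N/m+2}$ for all $N$, for some $C$ and $s_0>0$. This proves (2.4). □

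REMARK 2.2. Suppose that $A_0$ is Hermitian positive definite. In the proof, replace $\hat B$, $\hat x_0$ and $\mathcal R_k$ by $\hat A^{1/2}\hat T\hat A^{1/2}$, $\hat A^{1/2}\hat x_0$ and $\hat A^{1/2}\mathcal R_k$. This similarity preserves (2.6) and the spaces $\mathcal G\otimes\mathcal H$ and $\mathcal R$. Hence (2.3) holds with both $A$ and $B$ Hermitian positive definite, where $s(x)$ is now the sine of the angle between $x$ and $v_1$ in the $A$-inner product.

The same similarity turns GMRES into the conjugate gradient method (CG). The results 3.1–3.4 below therefore also hold for Hermitian pencils with $A$ positive definite and $B$ nonsingular, using CG, $x_0^*Ax_0=1$, $\ell(y)=x_0^*Ay$ and $y_0=(x_0^*Bx_0)x_0$. No normality assumption is needed in that setting.

## 3 Asymptotic analysis of the optimal work.

We now compare (2.4) with what algorithms achieve. Multiplying $B$ by a nonzero scalar does not change the iterates $x_k$, so in the analysis we take $\lambda_1=1$. Put $w_0=Ax_0$, with $\|w_0\|=1$, and let $w_*$ be the multiple of $Av_1$ with $w_0^*w_*=1$. Define

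$$t=\|w_*-w_0\|=\tan\angle(w_0,w_*),\qquad F(w)=\frac{Tw}{w_0^*w}.$$

Then $F(w_*)=w_*$ and $F(Ay_k)=Bx_k$. Since $\|w_*\|\ge1$, we also have $s(y)\le\|Ay-w_*\|$. The next two results are standard perturbation estimates, stated with constants independent of $A_0$.

LEMMA 3.1. *Let $\rho<\rho'<1$, and choose $\delta\in(0,1)$ with $(\rho+\delta)/(1-\delta)^2\le\rho'$. If $t\le\delta$, then $F$ has Lipschitz constant $\rho'$ on the ball $\|w-w_*\|\le\delta$, and $\|Ay_0-w_*\|\le3t$.*

PROOF. Let $P$ be the orthogonal projector onto the span of $w_*$. Normality gives $\|T-P\|\le\rho$. Also $w_*w_0^*-P=w_*(w_0-Pw_0)^*$ has norm $t$. Thus $\|T-w_*w_0^*\|\le\rho+\delta$. On the ball we have $|w_0^*w|\ge1-\delta$ and

$$F(w)-w_*=\frac{(T-w_*w_0^*)(w-w_*)}{w_0^*w},\qquad F'(w)=\frac{T-F(w)w_0^*}{w_0^*w}.$$

The first identity gives $\|F(w)-w_*\|\le(\rho+\delta)\delta/(1-\delta)$. The second then gives $\|F'(w)\|\le(\rho+\delta)/(1-\delta)^2$. Finally, $Ay_0=(w_0^*Tw_0)w_0$ and

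$$|w_0^*Tw_0-1|=|w_0^*(T-I)(w_0-w_*)|\le2t.\qquad\square$$

PROPOSITION 3.2. *If $\gamma=\rho+\epsilon+\rho\epsilon<1$, then $W_\epsilon\le m(\epsilon)/\ln(1/\gamma)$.*

PROOF. Take $\rho'>\rho$ with $\gamma'=\rho'+\epsilon(1+\rho')<1$, and take $s_0$ so small that $3t\le\delta$. We have $Ay_{k+1}=F(Ay_k)+q_k$, where $\|q_k\|\le\epsilon\|F(Ay_k)-Ay_k\|$. By Lemma 3.1 and induction, the vectors $Ay_k$ stay in the ball and $\|Ay_k-w_*\|\le3t\gamma'^k$. The first $k$ outer iterations take at most $1+km(\epsilon)$ steps. Now let $\rho'\to\rho$. □

The same number $m(\epsilon)$ occurs in both bounds, and so the matrix drops out of their ratio.

THEOREM 3.3. *Let $\rho,\epsilon\in(0,1)$ satisfy $\rho+\epsilon+\rho\epsilon<1$. Then, for every nonsingular $A_0$,*

$$1\le\frac{W_\epsilon(A_0,\rho)}{W(A_0,\rho)}\le\frac{\ln\beta(\rho,\epsilon)}{\ln(\rho+\epsilon+\rho\epsilon)}.$$

PROOF. Divide the bound of Proposition 3.2 by (2.4). □

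For the two ratios in the experiments of [9], $\rho=0.2799$ and $\rho=0.5225$, the tolerance $\epsilon=0.05$ gives bounds below $4.5$ and $7.3$, respectively.

We next show that (2.4) is asymptotically exact for small $\rho$. We use a block method in which no inner solve is ever restarted. Each change in the right-hand side starts a new GMRES run, and all runs proceed together. Put $m_j=m(e^{-j})$ for $j\ge1$.

**Overlapped Inverse Iteration:**

> Choose $x_0$, $\ell$ and $y_0$ as before; put $f_0=Bx_0-Ay_0$.
>
> For $k=1,2,\ldots$
>
> $\quad$ open run $k-1$, which is GMRES from zero for $Ad=f_{k-1}$, and set $d_{k-1}=0$;
>
> $\quad$ advance every run whose residual is nonzero by one iteration;
>
> $\quad$ for each $i$ with $k-i\in\{m_1,m_2,\ldots\}$, replace $d_i$ by the current iterate of run $i$;
>
> $\quad y_k=y_0+\sum_{i<k}d_i$; $\ x_k=y_k/\ell(y_k)$; $\ f_k=B(x_k-x_{k-1})$.

Each pass is one step, with at most $n_0$ submitted vectors.

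THEOREM 3.4. *Let $L=\ln(1/\rho)\ge4$, let $A_0$ be nonsingular, and put*

$$\Lambda=\max_{j:\,E_j>0}\ \frac{j+1}{\ln(1/(\rho E_j))}.$$

*Then*

$$\frac{\Lambda}{1+(\ln4)/L}\le W\le\frac{\Lambda}{1-2(\ln L)/L}.$$

PROOF. We have $E_{m(\epsilon)-1}>\epsilon$, and $m(\epsilon)\ge j+1$ whenever $\epsilon<E_j$. Hence

$$\Lambda=\sup_{0<\epsilon<1}\frac{m(\epsilon)}{\ln(1/(\rho\epsilon))}.$$

With (2.4), this gives the lower bound. It also gives $m_j\le\Lambda(L+j)$.

For the upper bound we analyze the overlapped iteration. If $l$ is one of the $m_j$, put $h_l=e^{1-j}$ for the least such $j$. Otherwise put $h_l=0$. Suppose that $d_i$ is replaced when $k-i=l$. Its previous residual has norm at most $h_l\|f_i\|$. By the minimal residual property, the change in $Ad_i$ is an orthogonal projection of that residual. Therefore

$$\Delta_k:=\|Ay_k-Ay_{k-1}\|\le\sum_{i<k}h_{k-i}\|f_i\|. \tag{3.1}$$

Put $\alpha=2(\ln L)/L<1$ and $R=e^{(1-\alpha)/\Lambda}>1$. Then

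$$H:=\sum_lh_lR^l\le\sum_{j\ge1}e^{1-j}e^{(1-\alpha)(L+j)}\le\frac{e^{1+(1-\alpha)L}}{\alpha}=\frac{e}{2\rho L\ln L}\le\frac1{4\rho}.$$

Apply Lemma 3.1 with $\rho'=2\rho$, and take $s_0$ so small that $(3+12H)t\le\delta$. Then $\|f_0\|\le6t$. Let $\Sigma_k=\sum_{i=1}^kR^i\Delta_i$. We claim that $\Sigma_k\le12Ht$ and that $Ay_k$ lies in the ball, for every $k$.

This is clear for $k=0$. If it holds up to $k-1$, then $\|f_i\|=\|F(Ay_i)-F(Ay_{i-1})\|\le2\rho\Delta_i$ for $1\le i<k$. By (3.1),

$$\Sigma_k\le H(\|f_0\|+2\rho\Sigma_{k-1})\le6Ht+\tfrac12\Sigma_{k-1}\le12Ht.$$

Thus $\|Ay_k-w_*\|\le3t+\Sigma_k\le\delta$, which proves the claim.

It follows that $Ay_k$ converges and that $f_k\to0$. Moreover,

$$F(Ay_k)-Ay_k=f_k+\sum_{i<k}(f_i-Ad_i).$$

The terms with $k-i\ge n_0$ vanish, and each of the others has norm at most $\|f_i\|$. The limit of $Ay_k$ is therefore a fixed point of $F$ in the ball, so it is $w_*$. Consequently $s(x_k)\le\sum_{i>k}\Delta_i\le12HtR^{-k}$, and $W\le1/\ln R$. □

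For the tolerance $\epsilon=\rho$, we can now say exactly how much can be saved in the limit.

COROLLARY 3.5. *With the supremum taken over nonsingular matrices of all orders,*

$$\lim_{\rho\to0}\ \sup_{A_0}\ \frac{W_\rho(A_0,\rho)}{W(A_0,\rho)}=2.$$

PROOF. By (2.1), $\beta(\rho,\rho)\ge\rho^2/2$. For $\rho<1/3$, Theorem 3.3 thus bounds the ratio by $\ln(2/\rho^2)/\ln(1/(3\rho))$, which tends to $2$. Example 4.1 below gives the reverse inequality. □

### 3.1 The standard problem.

The matrix $B$ in Theorem 2.3 moves information between copies of $A_0$. When $B=I$, this cannot happen, and superlinear convergence is no longer lost. Put

$$\theta=\frac{1-\rho}{1+\rho}.$$

The main step is an inequality of Harnack type for GMRES polynomials. For unitary matrices, the mean square estimate in its proof is the classical Bernstein–Szegő identity.

LEMMA 3.6. *Let $\|D^{-1}\|\le1$ and $\|b\|=1$. Let $p$ be the GMRES residual polynomial for $(D,b)$ at step $m$, and suppose that $\tau=\|p(D)b\|>0$. Then*

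$$\frac{\tau}{|p(\lambda)|}\le\sqrt{\frac2{1-\rho}}\;\tau^\theta\qquad(|\lambda|\le\rho).$$

PROOF. Define polynomials by $q_0=1$ and

$$q_j(\zeta)=\alpha_jp(\zeta)+\zeta q_{j+1}(\zeta),\qquad\alpha_j=q_j(0).$$

Then $\deg q_{j+1}<m$, and the $\alpha_j$ are the Taylor coefficients of $1/p$. The GMRES residual $p(D)b$ is orthogonal to $Dq_{j+1}(D)b$. Since $\|D^{-1}\|\le1$,

$$\|q_j(D)b\|^2\ge|\alpha_j|^2\tau^2+\|q_{j+1}(D)b\|^2.$$

Summing gives $\tau^2\sum|\alpha_j|^2\le1$. The rational function $f=\tau/p$ therefore has no poles in the closed unit disk, and the mean of $|f|^2$ on the unit circle is at most $1$.

As $f$ has no zeros in the disk, $\ln|f|$ is harmonic there. The Poisson kernel $P_\lambda$ lies between $\theta$ and $1/\theta$. Hence $\varphi=(P_\lambda-\theta)/(1-\theta)$ is a probability density on the circle, bounded by $2/(1-\rho)$. Jensen's inequality gives

$$\ln|f(\lambda)|-\theta\ln|f(0)|=\frac{1-\theta}2\int\varphi\ln|f|^2\le\frac{1-\theta}2\ln\int\varphi|f|^2\le\frac12\ln\frac2{1-\rho},$$

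where the integrals are means over the circle. Since $f(0)=\tau$, the lemma follows. □

THEOREM 3.7. *Let $B=I$, let $A=A_0$ be normal and nonsingular with $|\lambda_1/\lambda_2|\le\rho<1$, and let $s(x_0)\le1/\sqrt2$. If $x$ minimizes $\|Ax\|/\|x\|$ over $\operatorname{span}\{x_0,\ldots,A^mx_0\}$, then*

$$s(x)\le\frac{\sqrt2}{1-\rho}\,E_m^{\theta}.$$

PROOF. Scale $A$ so that $|\lambda_2|=1$, and let $D$ be its restriction to $v_1^\perp$. Up to a scalar, $Ax_0=v_1+tb$, where $v_1,b$ are orthonormal and $0\le t\le1$. Take $p$ and $\tau\le E_m$ as in Lemma 3.6, and put $x'=p(A)x_0$. If $\tau>0$, then

$$s(x')\le\tau/|p(\lambda_1)|\le\sqrt{2/(1-\rho)}\,E_m^\theta.$$

If $\tau=0$, take for $p$ the minimal polynomial of $b$ with respect to $D$, which gives $s(x')=0$. In either case, expansion in eigenvectors yields

$$1-s(x')^2\le\frac{|\lambda_1|^2\|x'\|^2}{\|Ax'\|^2}\le\frac{|\lambda_1|^2\|x\|^2}{\|Ax\|^2}\le1-(1-\rho^2)s(x)^2.$$

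Thus $s(x)\le s(x')/\sqrt{1-\rho^2}$, and the bound follows. □

Since $E_{km}\le E_m^k$, the error $\sqrt2\,\tau/(1-\rho)$ is reached within $\lceil1/\theta\rceil m(\tau)+1$ steps. For fixed $\rho$, accuracy $\tau$ therefore costs $O(m(\tau))$ steps in the normal standard problem. For pencils, Theorem 2.3 forces at least of order $m(\rho)\ln(1/\tau)$ steps in the worst case as $\tau\to0$.

## 4 Examples.

The following examples are computed exactly. The first completes the proof of Corollary 3.5, the second illustrates Theorem 2.3, and the third shows that the exponent in Theorem 3.7 cannot be increased.

EXAMPLE 4.1. Let $A_0=I-S$ have order $2M$, where $Se_j=\omega_je_{j+1}$ for $j<2M$ and $Se_{2M}=0$. Take $\omega_j=1$ for $j\le M$ and $\omega_j=\rho^{1/M}$ for $j>M$. For $j<2M$,

$$E_j\le\|S^j\|=\|S^je_1\|=\min\{1,\rho^{j/M-1}\}.$$

Hence $\ln(1/(\rho E_j))\ge L\max\{1,j/M\}$, and $\Lambda\le(M+1)/L$.

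If $\deg p<2M$ and $p(0)=1$, then $p(A_0)=\sum_{j<2M}c_jS^j$ with $\sum c_j=1$. The vectors $S^je_1$ are orthogonal, so

$$\|p(A_0)e_1\|\ge\rho^{1-1/M}/\sqrt{2M}.$$

This exceeds $\rho$ once $\rho<(2M)^{-M/2}$. GMRES with tolerance $\rho$ and right-hand side $e_1$ then takes $2M$ steps and ends with the exact solution.

Now let $A=A_0\oplus A_0$, and let $u_1,u_2$ be the two copies of $e_1$. Put $T=\rho I+(1-\rho)u_1u_1^*$ and $B=TA$. Take $Ax_0$ parallel to $u_1+tu_2$, with any small $t>0$. By induction, each $r_k$ is a nonzero combination of $u_1$ and $u_2$, each inner solve takes $2M$ steps and is exact, and $Ax_k$ is parallel to $u_1+\rho^ktu_2$. Thus $W_\rho\ge2M/L$. For small $\rho$, Theorem 3.4 gives

$$\frac{W_\rho}{W}\ge\frac{2M}{M+1}\Big(1-\frac{2\ln L}{L}\Big).$$

Letting $\rho\to0$ and then $M\to\infty$ proves the lower limit in Corollary 3.5.

EXAMPLE 4.2. For $k\ge2$, let $A_0$ be diagonal, with entries at the $k+1$ extreme points of the Chebyshev polynomial of degree $k$ for $[1,k^2]$. By the alternation theorem,

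$$E_k=1\Big/\cosh\Big(k\ln\frac{k+1}{k-1}\Big)\ge\frac1{\cosh(\ln9)}>\frac15,\qquad E_{k+1}=0.$$

So CG solves every system with $A$ exactly in $k+1$ steps, and $m(1/5)=k+1$. For $\rho=1/2$ and $\epsilon=1/5$, equation (2.1) reads $\beta+1/\beta=14$. By Remark 2.2, every $N$-step method has, with probability at least $0.99$,

$$s(x)\ge s_0\,14^{-N/(k+1)-2}$$

on some Hermitian positive definite pencil with this spectrum of $A$. Each further factor of 14 in accuracy costs as much as an exact linear solve. The ratio of the cost of an eigenvector to that of a linear system is therefore unbounded as the accuracy increases.

EXAMPLE 4.3. Given $\rho,\tau\in(0,1)$, we construct a problem satisfying the assumptions of Theorem 3.7, and an index $m$, such that $E_m\le\tau$ and

$$s(x)\ge\tfrac12(\rho\tau/4)^\theta\quad\text{for all }x\in\operatorname{span}\{x_0,\ldots,A^mx_0\}. \tag{4.1}$$

We use the classical conformal map of a circular arc; see [5] for this technique. For $m\ge2$, put

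$$a=(\rho\tau/4)^{1/(m-1)},\qquad\psi(\zeta)=\frac{\zeta(1-a\zeta)}{\zeta-a}.$$

The image $\Gamma$ of the unit circle under $\psi$ lies on the unit circle. The equation $\psi(\zeta)=\lambda$ is

$$a\zeta^2-(1-\lambda)\zeta-a\lambda=0. \tag{4.2}$$

Its roots $\zeta_\pm$ have sum $(1-\lambda)/a$ and product $-\lambda$. Both have modulus one when $\lambda\in\Gamma$. Therefore

$$p(\lambda)=a^{m-1}(1-\lambda/\rho)(\zeta_+^{m-1}+\zeta_-^{m-1})$$

is a polynomial of degree at most $m$, with $p(0)=1$ and $|p|\le\tau$ on $\Gamma\cup\{\rho\}$.

For $\lambda=\rho$, equation (4.2) has a root $\zeta_0>1$. If $\deg q\le m$, then $q(\psi(\zeta))\zeta^{-m}$ is analytic for $|\zeta|\ge1$, including infinity. Poisson's formula and the Cauchy–Schwarz inequality give a probability measure $\mu$ on $\Gamma$, independent of $q$, such that

$$|q(\rho)|^2\zeta_0^{-2m}\le\int|q|^2\,d\mu.$$

Only finitely many moments of $\mu$ are involved. By Carathéodory's theorem we may therefore take $\mu$ to have finite support.

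Let $D$ be diagonal with these support points as entries, and let $b$ contain the square roots of their weights. Take $A=(\rho)\oplus D$ and $Ax_0=(1,b^T)^T$. Then $E_m\le\tau$, $s(x_0)=1/\sqrt2$, and $s(q(A)x_0)\ge\zeta_0^{-m}/\sqrt2$ for every $q$ of degree at most $m$. Implicit differentiation of (4.2) gives $d\zeta_0/da=-\theta$ at $a=\zeta_0=1$. Hence $\zeta_0^{-m}\to(\rho\tau/4)^\theta$ as $m\to\infty$, and (4.1) holds for large $m$.

## 5 Concluding remarks.

We have bounded from below the work of every method based on products with $A$ and $B$, separately for each prescribed matrix $A_0$. On the classes considered, inexact inverse iteration with a suitable fixed tolerance is locally and asymptotically optimal up to a factor depending only on $\rho$. Thus the linear model of the total work in [9] describes the worst case for pencils even when the inner solver converges superlinearly or terminates.

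These are worst-case statements. The hard pencils have an order that grows with the number of steps, and their $B$ is built from $A$. They do not exclude larger savings for special pencils, as Theorem 3.7 shows, or for methods that can also solve with $B$ or multiply by adjoints of non-Hermitian matrices. The factor in Theorem 3.3 grows without bound as $\rho\to1$, and we have not determined $W$ sharply in that regime. Finally, the overlapped iteration uses several vectors per step. We do not know whether a method with one vector per step can always attain the asymptotic work $\Lambda$.
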